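# A Short Proof Of Strong Consistency For The Local Piecewise Linear Kernel Surface Estimator, With A Correction On The Jump Curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qiu (2004) estimates a discontinuous regression surface from an $n\times n$ grid of data by fitting one plane in each of four quadrants around a point. His main theorem asserts the almost sure rate $n^{-2/3}\log n$, uniformly away from the jump curves and pointwise around their nonsingular parts. We give a short, self-contained proof based on two elementary lemmas. It needs neither formulas for the fitted coefficients nor the limit of the residual sum of squares across a jump. Off the curves, the theorem is obtained in full. For points exactly on a curve, we show that it is false as printed. At such points we prove consistency for the one-sided limit that the procedure selects. We recover the stated rate when the curve does not graze a quadrant and the jump is visible to the threshold test. For the bivariate Epanechnikov kernel, this covers the configuration treated in the original proof.

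**Key Words:** Almost sure convergence; Jump location curves; Least squares projection; Local linear kernel estimation; Residual sum of squares.

## 1 Introduction

This article concerns the recovery of a surface with jumps, such as an image with edges, from noisy data. The observations are

$$z_{ij}=f(x_i,y_j)+\epsilon_{ij},\qquad (x_i,y_j)=(i/n,j/n),\quad i,j=1,\dots,n, \tag{1.1}$$

where the errors are i.i.d. with mean 0 and variance $\sigma^2$, and $f$ is smooth apart from certain jump location curves (JLCs). The piecewise linear kernel (PLK) estimator $\widehat f$ of Qiu (2004) fits four planes around a point. It averages their intercepts if these nearly agree. Otherwise it uses the plane with the smallest residual sum of squares (RSS).

Put $r_n=n^{-2/3}\log n$ and fix $\varepsilon>0$. Let $\mathcal D_\varepsilon$ consist of the points of $[0,1]^2$ at distance at least $\varepsilon$ from the JLCs and the border. Let $\mathcal D^*_\varepsilon$ consist of those at distance less than $\varepsilon$ from the JLCs, but at least $\varepsilon$ from their singular points and the border. The main result of Qiu (2004), Theorem A.3, asserts that almost surely

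$$\sup_{P\in\mathcal D_\varepsilon}|\widehat f(P)-f(P)|=O(r_n), \tag{1.2}$$

$$|\widehat f(P)-f(P)|=O(r_n)\quad\text{for each }P\in\mathcal D^*_\varepsilon. \tag{1.3}$$

We prove (1.2), and we prove (1.3) at every point not on a JLC. On a JLC, (1.3) cannot be proved as printed, because it fails even for a straight edge (Section 4.1). There we prove a corrected statement. In particular, it gives (1.3) in the case worked out by Qiu, where the two tangents lie in adjacent quadrants, for the kernel he uses. For general kernels that case is also false (Section 4.2).

In the literature, choosing among one-sided fits goes back at least to McDonald and Owen (1986) and Hall and Titterington (1992). Related surface estimators were studied by Gijbels, Lambert and Qiu (2006) and Qiu (2009). Polzehl and Spokoiny (2003) obtained pointwise bounds near edges for another window selection rule. For the PLK estimator, the only earlier argument that we know is Qiu's, and we keep its plan of showing that the RSS rejects quadrants cut by a jump. Our tools are also familiar. See Tsybakov (2009, Section 1.6) for Gram matrix bounds and discretization, and Hansen (2008) for truncation in uniform convergence proofs.

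The simplification lies in how little must be computed. The original argument rests on two auxiliary theorems. The first is a uniform rate, for whose proof the reader is referred to Qiu (1997). The second, proved in outline, expands the means of all three fitted coefficients across a jump and expresses the limiting RSS through iterated integrals, whose positivity is then needed. We replace the first by a direct exponential bound. We replace the calculation in the second by one observation: a plane that is close to a constant on a disc is close to it on the whole window. A plane therefore cannot fit two different constants on two discs.

Section 2 gives the procedure and the assumptions. Section 3 contains the theorem and its complete proof. Counterexamples are presented in Section 4, and some remarks in Section 5. Appendix A verifies the visibility condition in common cases.

## 2 The Surface Fitting Procedure And Its Assumptions

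Let $P=(x,y)$ be a point whose window $[x-h_n/2,x+h_n/2]\times[y-p_n/2,y+p_n/2]$ lies in $[0,1]^2$. The horizontal and vertical lines through $P$ divide the window into quadrants $Q_q$, $q=1,\dots,4$. Points on these lines are assigned upward and to the right. In the coordinates

$$(u_i,v_j)=\big((x_i-x)/h_n,\ (y_j-y)/p_n\big)$$

the window becomes $S=[-1/2,1/2]^2$ and $P$ becomes $0$. For a kernel $K$ and a given quadrant, put

$$\langle g,g'\rangle=\frac1m\sum_{(x_i,y_j)\in Q_q}g_{ij}\,g'_{ij}\,K(u_i,v_j),\qquad \|g\|^2=\langle g,g\rangle,\qquad m=n^2h_np_n.$$

Functions are identified with their values at the design points. A *plane* is an affine function $\ell$ of $(u,v)$, and $|\ell|_\infty=\max_S|\ell|$. Let $\Pi$ be the orthogonal projection onto the planes. The intercept and the RSS of the quadrant are

$$\widehat a_q=(\Pi z)(0),\qquad RSS_q=m\|z-\Pi z\|^2.$$

Call the quadrants of smallest RSS *selected*, and let $\tilde a$ be the average of their intercepts. For a threshold $u_n\ge0$, the PLK estimator is

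$$\widehat f(P)=\begin{cases}\frac14\sum_q\widehat a_q,&\text{if }\max_q\widehat a_q-\min_q\widehat a_q\le u_n,\\ \tilde a,&\text{otherwise.}\end{cases} \tag{2.1}$$

We use the assumptions of Qiu (2004), with their implicit conventions written out.

- **(C1)** The errors come from one i.i.d. array $(\epsilon_{ij})_{i,j\ge1}$, and $E\epsilon_{11}^4<\infty$.
- **(C2)** $K\ge0$ has support $S$, is Lipschitz on $S$, and satisfies $K(u,v)=K(v,u)=K(-u,v)$.
- **(C3)** $h_n$ and $p_n$ are of exact order $n^{-1/3}$, so that $m\asymp n^{4/3}$.
- **(C4)** The JLCs form a closed set, off which $f$ is $C^2$. Near a nonsingular point $P$, this set is a simple arc with two tangent half-lines at $P$. There $f$ is bounded, and it agrees on the two sides of the arc with functions $f_+$ and $f_-$ that are $C^2$ near $P$, where $f_+(P)\ne f_-(P)$.
- **(C5)** $u_n\to0$ almost surely.

Qiu writes (C3) as $O(n^{-1/3})$, but a lower bound is needed, since otherwise the quadrants could be empty. His threshold is a constant multiple of $\widehat\sigma R_{\alpha_n}/\sqrt m$, where $\widehat\sigma$ is a consistent estimator of $\sigma$ (understood almost surely). His condition $R_{\alpha_n}n^{-2/3}\to0$ thus gives (C5). His other condition, $R_{\alpha_n}/\log n\to\infty$, will not be used.

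The remaining definitions concern a nonsingular point $P$ on a JLC. The tangent half-lines bound two open sectors, one for each side of the curve. At a cusp, one sector is empty. Let $f^0$ be the step function equal to $f_+(P)$ and $f_-(P)$ on the respective sectors, and to $f(P)$ on the half-lines.

- A quadrant is *cut* if it meets both sectors. Otherwise it is *uncut*, and $L_q$ denotes the value of $f^0$ on the sector that it meets. A cut quadrant has a half-line running through its interior, so at least two quadrants are uncut.
- The JLC *grazes* at $P$ if it meets the interior of an uncut quadrant arbitrarily close to $P$. This cannot happen when the half-lines are distinct and neither is horizontal or vertical, as in all three cases of Figure 1.2 of Qiu (2004).
- The jump is *visible* if the range of the four noiseless intercepts $a_q^0=(\Pi f^0)(0)$ is bounded away from zero for large $n$.

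The original proof uses visibility without verifying it. By Appendix A, it holds for every kernel if each side of the curve has an uncut quadrant. For the Epanechnikov kernel it also holds whenever the half-lines lie inside different quadrants.

## 3 Strong Consistency Of The Fitted Surface

Throughout, $n$ is large and $C$ denotes a constant that may change from line to line. The rescaled design is a lattice of mesh $O(n^{-2/3})$ with cells of area $1/m$. The boundary of a convex subset $A$ of a rescaled quadrant meets $O(n^{2/3})$ cells. Hence

$$\langle g,1_A\rangle=\int_A gK+O(n^{-2/3}), \tag{3.1}$$

uniformly in $P$, $A$ and polynomials $g$ of degree at most two with bounded coefficients. In particular, $\langle1,1\rangle\to\kappa=\frac14\int_SK$ in each quadrant. We begin with the observation about planes.

**Lemma 3.1** Assume (C2) and (C3), and fix $\rho>0$. Uniformly in $P$, for every disc $B$ of radius $\rho$ in a rescaled quadrant and every plane $\ell$,

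$$|\ell|_\infty\le C\|\ell 1_B\|. \tag{3.2}$$

Consequently $\Pi$ is well defined, and every array $g$ satisfies

$$|\Pi g|_\infty\le C\max_{e\in\{1,u,v\}}|\langle g,e\rangle|\le C\langle|g|,1\rangle. \tag{3.3}$$

**Proof** The pairs $(\ell,B)$ with $|\ell|_\infty=1$ form a compact set. On it $\int_B\ell^2K$ is continuous, and it is positive because $K$ has support $S$. So it is bounded away from zero, and (3.1) gives (3.2). Using any one disc, we then have

$$|\Pi g|_\infty^2\le C\|\Pi g\|^2=C\langle g,\Pi g\rangle\le C|\Pi g|_\infty\max_e|\langle g,e\rangle|,$$

which gives (3.3). ∎

The next lemma handles all the randomness.

**Lemma 3.2** Let $(\xi_{ij})_{i,j\ge1}$ be i.i.d. copies of $\xi$, where $E\xi=0$ and $E|\xi|^\gamma<\infty$ for $\gamma=2$ or $3$. Put $b=n^{2/\gamma}$. For a fixed $c$, let $\mathcal W_n$ be a set of $O(n^c)$ nonrandom arrays $(w_{ij})_{i,j\le n}$, each bounded by $C$ and with at most $Cn^{4/3}$ nonzero entries. Then almost surely $\max_{i,j\le n}|\xi_{ij}|\le b$ for large $n$, and

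$$\max_{w\in\mathcal W_n}\Big|\sum w_{ij}\xi_{ij}\Big|=O(b\log n).$$

**Proof** We have $\sum_k(2k-1)\Pr(|\xi|^\gamma>k^2)\le E|\xi|^\gamma$. By the Borel–Cantelli lemma, only finitely many pairs satisfy $|\xi_{ij}|>\max(i,j)^{2/\gamma}$. This gives the first claim, and allows us to replace $\xi$ by $\xi'=\xi1\{|\xi|\le b\}$.

We may assume $|w_{ij}|\le1$. Since $|E\xi'|\le E\xi^2/b$ and $e^t\le1+t+t^2$ for $|t|\le1$,

$$E\exp\Big(\pm\frac1b\sum w_{ij}\xi'_{ij}\Big)\le\Big(1+\frac{2E\xi^2}{b^2}\Big)^{Cn^{4/3}}=O(1),$$

because $b^2\ge n^{4/3}$. By Markov's inequality, $|\sum w_{ij}\xi'_{ij}|$ exceeds $(c+2)b\log n$ with probability $O(n^{-c-2})$. A union bound and the Borel–Cantelli lemma finish the proof. ∎

We can now prove the main result.

**Theorem 3.1** Under (C1)–(C5), each of the following holds almost surely.

(i) $\sup_{P\in\mathcal D_\varepsilon}|\widehat f(P)-f(P)|=O(r_n)$.

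(ii) $|\widehat f(P)-f(P)|=O(r_n)$ for every $P\in\mathcal D^*_\varepsilon$ that is not on a JLC.

(iii) Let $P\in\mathcal D^*_\varepsilon$ be a given point on a JLC. For large $n$, every selected quadrant is uncut. Let $\bar L_n$ be the value $L_q$ of the selected quadrant, averaged in case of ties. Then

$$\widehat f(P)-\bar L_n=\begin{cases}o(1)&\text{in all cases,}\\ O(r_n+u_n)&\text{if the JLC does not graze at }P,\\ O(r_n)&\text{if, in addition, the jump is visible.}\end{cases}$$

In particular, if $L_q=f(P)$ for all uncut quadrants, these bounds hold for $\widehat f(P)-f(P)$.

**Proof** We first bound $\Pi\epsilon$. Fix $q$ and $e\in\{1,u,v\}$. Put two points $P$ in the same class if their quadrants $Q_q$ contain the same design points and they lie in the same cell of a grid of mesh $n^{-2}$. There are $O(n^4)$ lattice rectangles, and hence $O(n^8)$ classes.

Lemma 3.2 with $\gamma=3$ gives $\langle\epsilon,e\rangle=O(r_n)$ simultaneously for one representative of each class. Within a class, each weight $eK$ changes by $O(n^{-5/3})$ while $|\epsilon_{ij}|\le n^{2/3}$, so $\langle\epsilon,e\rangle$ changes by $O(1/n)$. By (3.3), $|\Pi\epsilon|_\infty=O(r_n)$ uniformly in $P$. Writing $z=g+(f-g)+\epsilon$ and using (3.3) again, we obtain

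$$|\widehat a_q-(\Pi g)(0)|\le C\langle|f-g|,1\rangle+O(r_n), \tag{3.4}$$

uniformly in $P$ and in the array $g$.

*Parts (i) and (ii).* For $P\in\mathcal D_\varepsilon$, let $g$ be the Taylor plane of $f$ at $P$. Then $(\Pi g)(0)=f(P)$, and $f-g=O(n^{-2/3})$ on the window, uniformly in $P$. By (3.4), all four intercepts are within $O(r_n)$ of $f(P)$. So is $\widehat f(P)$, which is a convex combination of them. This proves (i). A point as in (ii) belongs to $\mathcal D_{\varepsilon'}$ for some $\varepsilon'>0$, so (ii) follows.

*Part (iii).* For any $\eta>0$, the part of the JLC in the window eventually lies within angle $\eta$ of the tangent half-lines. These two cones contain a fraction $O(\eta)+o(1)$ of the window's design points, and outside them $f-f^0=O(n^{-1/3})$. Thus, in each quadrant,

$$\|f-f^0\|\to0. \tag{3.5}$$

Put $\delta_q=\|f-\Pi f\|$. Since $\Pi$ is an orthogonal projection,

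$$RSS_q/m=\delta_q^2+2\langle f-\Pi f,\epsilon\rangle+\|\epsilon\|^2-\|\Pi\epsilon\|^2=\delta_q^2+\kappa\sigma^2+o(1). \tag{3.6}$$

Here the cross term is $O(r_n)$ by Lemma 3.2, since $f-\Pi f$ is nonrandom and, by (3.3), bounded. The same lemma with $\xi=\epsilon^2-\sigma^2$ and $\gamma=2$ gives $\|\epsilon\|^2\to\kappa\sigma^2$.

In an uncut quadrant, $\delta_q\le\|f-L_q\|\to0$ by (3.5). A cut quadrant, after rescaling, contains a disc in each sector. The radius can be taken independent of $n$ because $h_n\asymp p_n$. Applying (3.2) on these two discs, with $\ell=\Pi f$, gives

$$0<|f_+(P)-f_-(P)|\le|\ell-f_+(P)|_\infty+|\ell-f_-(P)|_\infty\le C\|\ell-f^0\|\le C\delta_q+o(1).$$

So $\delta_q$ stays away from zero in cut quadrants. Uncut quadrants exist, and by (3.6) only they are selected for large $n$.

It remains to apply (3.4) three times. Note from (2.1) that $|\widehat f(P)-\tilde a|\le u_n$ always.

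First, take $g=L_q$ in each uncut quadrant. This gives $\widehat a_q\to L_q$, and hence $\widehat f(P)-\bar L_n\to0$.

Second, suppose that there is no grazing. Near $P$, the interior of an uncut quadrant then lies on one side of the JLC. Let $g$ be the Taylor plane at $P$ of the corresponding function $f_\pm$. Then $f-g=O(n^{-2/3})$ in the quadrant, except at the $O(n^{2/3})$ design points on its boundary, where $f-g$ is bounded. Hence $\langle|f-g|,1\rangle=O(n^{-2/3})$, so that $\tilde a-\bar L_n=O(r_n)$. This gives the second bound.

Third, take $g=f^0$. By (3.5), $\widehat a_q-a_q^0\to0$ for all $q$. If the jump is visible, the range of the $\widehat a_q$ therefore eventually exceeds $u_n$. Then $\widehat f(P)=\tilde a$, which gives the third bound. ∎

Parts (i) and (ii) are (1.2) and (1.3) off the JLCs. On a JLC, the original proof considers half-lines inside two adjacent quadrants, with $f(P)$ equal to the limit from the other two quadrants. In that case there is no grazing and $\bar L_n=f(P)$. So part (iii) gives (1.3) whenever the jump is visible, and by Appendix A this is automatic for the Epanechnikov kernel.

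## 4 Counterexamples On The Jump Location Curves

The examples come in three parts, one for each qualification in Theorem 3.1(iii). In all of them the errors are standard normal, $P=(1/2,1/2)$ and $(X,Y)=(x-1/2,y-1/2)$. We take $h_n=p_n=2n^{-1/3}$ and $R_{\alpha_n}=n^{5/12}$, so that $u_n\asymp n^{-1/4}$. All hypotheses of Qiu's theorem hold. Unless stated otherwise, $K$ is constant on $S$.

We need the intercept for a product kernel $K(u,v)=k(u)k(v)$. By reflection, consider the positive quadrant. Let $U,V$ be independent, with density proportional to $k$ on $[0,1/2]$, mean $\mu$ and variance $\tau^2$. The plane

$$\omega(u,v)=1-\mu(u+v-2\mu)/\tau^2$$

satisfies $E[\ell\omega]=\ell(0)$ for every plane $\ell$, where functions are evaluated at $(U,V)$. Applying (3.1) to the left side of $\langle\Pi g,\omega\rangle=\langle g,\omega\rangle$ gives, for bounded $g$,

$$(\Pi g)(0)=\kappa^{-1}\langle g,\omega\rangle+O(n^{-2/3}). \tag{4.1}$$

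If $g$ is a plane times the indicator of a convex set, this equals $E[g\omega]+O(n^{-2/3})$. In the examples we double the coordinates, so that $(u,v)=n^{1/3}(|X|,|Y|)\in[0,1]^2$. For the constant kernel, $\omega=7-6u-6v$.

### 4.1 The selected side can be random

Let $f=1\{Y\ge X\}$. The uncut quadrants are the upper left one, where $f=1$, and the lower right one, where $f=0$. Their designs are disjoint mirror images, so their RSS values are independent with the same continuous distribution. Each is the smaller with probability $1/2$. By Theorem 3.1(iii), $\widehat f(P)$ converges in distribution to a Bernoulli$(1/2)$ variable. Thus (1.3) fails, whatever value is assigned to $f(P)$.

### 4.2 The jump can be invisible

Let $f=(1+X)1\{X/2<Y<X\}$. There is no grazing. Three quadrants are uncut, with $L_q=f(P)=0$ and $\widehat a_q=O(r_n)$. By (4.1), the fourth intercept is

$$\int_0^1(1+n^{-1/3}u)\Big(\frac72u-\frac{21}4u^2\Big)du+O(r_n)=-\frac7{48}n^{-1/3}+O(r_n).$$

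The range is eventually below $u_n$. Therefore $\widehat f(P)\sim-\frac7{192}n^{-1/3}$, and (1.3) fails.

The same can happen with half-lines in adjacent quadrants. Take $K\propto|uv|^3$, for which $\omega=49-30u-30v$. For $0<\lambda\le1$, integration gives

$$E[\omega1\{V<\lambda U\}]=\frac{\lambda^4(67-64\lambda)}6,\qquad E[V\omega1\{V<\lambda U\}]=\lambda^5\Big(\frac{352}{45}-8\lambda\Big).$$

The first expression is $513/512$ at $\lambda=3/4$, so it equals 1 for some $\lambda\in(0,3/4)$. For this $\lambda$ the second is a number $c>0$. Let $f=(1+Y)1\{Y>\lambda|X|\}$. Since $E\omega=1$ and $E[V\omega]=0$, both upper intercepts are $-cn^{-1/3}+O(r_n)$. Both lower ones are $O(r_n)$. Hence $\widehat f(P)\sim-\frac c2n^{-1/3}$, although $f(P)=0$.

### 4.3 Grazing can slow the convergence

Let $f=1\{Y>\psi(X)\}$, where $\psi(X)=X^2\sin(1/X)$ and $\psi(0)=0$. The JLC is differentiable and Lipschitz, with a horizontal tangent at $P$. All four quadrants are uncut and the jump is visible.

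The positive and negative parts of $\psi$ both have integrals of order $a^3$ over $[0,a]$ as $a\to0$, and $\psi$ is odd. Counting column by column, with total error $O(n^{2/3})$, shows that each quadrant has of order $n$ design points where $f\ne L_q$. At these points $v\le n^{-1/3}$, so $1/2\le\omega\le7$. By (4.1), $|\widehat a_q-L_q|\asymp n/m\asymp n^{-1/3}$ for every $q$. Ties have probability zero, so $\widehat f(P)$ is eventually one of the intercepts. Its distance from $\{f_+(P),f_-(P)\}$ is therefore of exact order $n^{-1/3}$.

## 5 Concluding Remarks

We have derived the consistency properties of the PLK estimator from one inequality for planes and one bound for weighted sums. Parts (i) and (ii) of Theorem 3.1 use only three moments of the errors and hold for every threshold. In part (iii), visibility is unnecessary when $u_n=O(r_n)$. This includes the fixed significance levels used in the numerical work of Qiu (2004). The conditions in part (iii) are sufficient, and Section 4 shows that they cannot simply be deleted. We do not claim that the rate fails at every point where they are violated.

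## Appendix

## A Sufficient Conditions For Visibility

The following result is not used in the proof of Theorem 3.1. It shows when the last bound of that theorem applies.

**Proposition A.1** Under (C2)–(C4), the jump at a nonsingular point is visible in each of the following cases.

(a) Each side of the JLC has an uncut quadrant. This holds when the tangent half-lines form a straight line or lie inside opposite quadrants.

(b) The half-lines lie inside different quadrants, and $K(u,v)=k(u)k(v)$ with $k\ge0$ nonincreasing on $[0,1/2]$. This includes the Epanechnikov kernel $K\propto(1-u^2)(1-v^2)$.

**Proof** By (3.3), $a_q^0\to L_q$ in every uncut quadrant. This proves (a).

For (b), reflect a cut quadrant onto $[0,1/2]^2$. Its half-line becomes $v=\lambda_nu$, with $\lambda_n$ in a compact subset of $(0,\infty)$. Put $W(\lambda)=E[\omega1\{V<\lambda U\}]$. By (4.1), $a_q^0$ is, up to $o(1)$, a combination of the two values $f_\pm(P)$ with weights $W(\lambda_n)$ and $1-W(\lambda_n)=W(1/\lambda_n)$. Since $W$ is continuous, it suffices to show $W>0$. For then this intercept stays away from both values, while that of an uncut quadrant tends to one of them.

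Let $F$ be the distribution function of $U$, and put $\nu=EU^2/\mu$. Then $\omega=(\mu/\tau^2)\{(\nu-u)+(\mu-v)\}$, so

$$\frac{\tau^2}{\mu}W(\lambda)=E[(\nu-U)F(\lambda U)]+E\big[(\mu-V)\{1-F(V/\lambda)\}\big].$$

As $F$ is concave on $[0,\infty)$, the ratio $F(\lambda u)/u$ is nonincreasing. The first term is therefore at least $\nu^{-1}F(\lambda\nu)E[(\nu-U)U]=0$. The second is positive, because $1-F(v/\lambda)$ is nonincreasing and nonconstant on $[0,1/2]$. ∎
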